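# A Phase Rule for the Minimum Sum-of-Squares Clustering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many solutions of the minimum sum-of-squares clustering problem can be exactly tied in a generic family of data sets depending on $p$ parameters. Counting equations suggests $p+1$. We prove that this count is wrong, but that there is a bound depending only on $p$, whatever the number of points, the number of clusters and the dimension $n$. If $n>p$, the sharp bound is $2^p$, and for two clusters we find an exact formula of order $2^{\sqrt{2p}}$. For two clusters in each fixed dimension $n\ge2$, the answer is $p^n$ up to a power of $\log p$. The last result rests on a construction of $q$ vectors in $\mathbb Q^{n+1}$ with $q^n/(\log q)^{O(1)}$ signed sums of maximal length.

**Keywords:** Clustering problem · global solution · local solution · parametric optimization · genericity · zonotope

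## 1 Introduction

Clustering divides a finite data set into groups of similar points. In the *minimum sum-of-squares clustering problem* (the MSSC problem), one places $k$ centroids in $\mathbb R^n$ so that the mean squared distance from $m$ data points to their nearest centroids is as small as possible.

Cuong, Yao and Yen [6] studied the qualitative properties of this problem. For pairwise distinct data points, they proved that the global solution set is finite and that the global solution map is locally upper Lipschitz. Their proof represents the optimal value, near given data, as the minimum of finitely many functions, one for each optimal partition. It does not say how many such functions must be expected.

For a single generic data set there is one. When the data depend on parameters, ties can no longer be removed by perturbation. This leads to our question: *how many optimal partitions can coexist in a generic family with $p$ parameters?* A tie among $r$ partitions imposes $r-1$ equations, which suggests $r\le p+1$. This is Gibbs' phase rule in thermodynamics, and it holds generically for minimizing measures of Lagrangian systems [2].

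The closest earlier results concern individual data sets. Inaba, Katoh and Imai [10] bounded the number of Voronoi partitions by $O(m^{nk})$. Nielsen and Nock [12] obtained exponentially many local solutions from copies of a small configuration. Bai, Fomin and Xu [1] constructed two-cluster instances with $t^b$ optimal partitions in about $2b$ dimensions. Generic uniqueness in semialgebraic optimization is treated in [4], and the dimension of subdifferentials in [7]. Such dimension estimates do not bound the number of solutions. We have not found the question above in the literature.

Our first aim is a bound that depends only on $p$. We prove the bound $(14p^3)^p$, even for local solutions with a common value and no empty cluster. For those solutions it is sharp up to the constant in the exponent.

Our second aim is the exact answer when $n>p$. It is $2^p$ if $k\ge 2p$. For $k=2$ and $p=0,1,2,\dots$, it is $1,2,3,4,5,7,8,9,11,15,\dots$

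Our third aim is the case of two clusters in a fixed dimension $n\ge2$, where the answer is $p^n$ up to logarithmic factors. Thus nearly $p^2$ optimal partitions can coexist already in the plane. The proof produces zonotopes with $q$ generators and nearly $q^n$ vertices on their circumscribed sphere in $\mathbb R^{n+1}$. Zonotopes with all vertices on a sphere were studied by Manecke and Sanyal [11].

Section 2 gives the definitions and two lemmas. Section 3 deals with the first two aims, and Section 4 with the third.

## 2 Basic Properties of Coexisting Solutions

Write the data as a matrix $a=(a^1,\dots,a^m)\in\mathbb R^{n\times m}$, and give this space the Frobenius scalar product. For $k\le m$, the MSSC problem is
$$\min\Big\{f(x):=\frac1m\sum_{i=1}^m\min_{1\le j\le k}\|a^i-x^j\|^2\ \Big|\ x\in\mathbb R^{n\times k}\Big\}.\tag{1}$$

A *partition* means an unordered partition $\omega$ of $\{1,\dots,m\}$ into $k$ nonempty blocks. Let $P_\omega$ be the $m\times m$ matrix whose $(i,l)$ entry is $1/|S|$ if $i$ and $l$ lie in the same block $S$, and $0$ otherwise. It is an orthogonal projection, and the $i$-th column of $aP_\omega$ is the barycenter of the block containing $i$. The *cost* of $\omega$ is
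$$g_\omega(a)=\|a-aP_\omega\|^2=\|a\|^2-\langle aP_\omega,a\rangle.\tag{2}$$

Suppose that the data points are pairwise distinct. We call $\omega$ *optimal* if it has minimal cost. We call it *locally optimal* if each point is strictly closer to the barycenter of its own block than to that of any other block. In that case the $k$ barycenters are distinct.

The following facts come from [6, Propositions 1–3 and Theorems 1, 3, 4]. The barycenters of the optimal partitions, listed in all $k!$ orders, are exactly the global solutions of (1). In the same way, the locally optimal partitions give exactly the local solutions whose components are distinct and each attract a data point. At these solutions $f=g_\omega/m$. Every optimal partition is locally optimal.

**Definition 1.** Let $W\subset\mathbb R^{n\times m}$ be a nonempty smooth submanifold consisting of data with pairwise distinct points. A family $X$ of partitions *coexists on* $W$ if, at each $a\in W$, its members are locally optimal and have equal costs. Let $M(p,n,k)$ be the supremum of $|X|$ over all $m$, all $W$ of codimension at most $p$, and all $X$ coexisting on $W$. Define $N(p,n,k)$ in the same way, but require the members of $X$ to be optimal throughout $W$.

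Clearly $N\le M$. The number $N$ is the one asked for in the introduction.

**Proposition 1.** *Let $a(\cdot):\mathbb R^p\to\mathbb R^{n\times m}$ be continuously differentiable. For almost every $b\in\mathbb R^{n\times m}$, every data set $a(\tau)+b$ with pairwise distinct points has at most $N(p,n,k)$ optimal partitions. No smaller number has this property for all $m$ and $a(\cdot)$.*

*Proof.* The data with distinct points whose family of optimal partitions is a given $X$ form a semialgebraic set, hence a finite union of smooth manifolds $W$ [3]. If $|X|>N(p,n,k)$, each of these has codimension greater than $p$. The exceptional $b$ lie in the images of the maps
$$W\times\mathbb R^p\ni(w,\tau)\mapsto w-a(\tau).$$
These images have measure zero, because the domains have dimension less than $nm$.

Conversely, let $X$ be optimal throughout a manifold $W$ of codimension at most $p$. Take $a(\cdot)$ linear, with range complementary to a tangent space of $W$. The displayed map is then a submersion at some point, so its image has interior points. □

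**Example 1.** Let $k=2$. The triangle $(0,0),(1,0),(0,1)$ considered in [6] has two optimal partitions. They coexist on the hypersurface of nearby data with $\|a^1-a^2\|=\|a^1-a^3\|$. Equilateral triangles give three optimal partitions in codimension $2$. Regular tetrahedra give seven in codimension $5$, which violates the rule $r\le p+1$.

For a family $X$, put
$$\mathcal D=\operatorname{span}\{P_\omega-P_{\omega'}\mid\omega,\omega'\in X\}.$$
Part (a) of the next lemma is the usual first-order estimate for a minimum of smooth functions. Part (b) is the second-order information that we need in addition.

**Lemma 1.** *Let $X$ coexist on a manifold $W$ of codimension at most $p$, and let $T$ be the tangent space of $W$ at $a$.*

(a) *The space $\{aD\mid D\in\mathcal D\}$ has dimension at most $p$.*

(b) *If $D\in\mathcal D$ and $aD=0$, then $\langle\xi D,\xi\rangle=0$ for all $\xi\in T$.*

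*Proof.* Let $a(t)$ be a smooth curve in $W$ with $a(0)=a$ and $a'(0)=\xi$. By (2), $\langle a(t)D,a(t)\rangle=0$ for every $D\in\mathcal D$. Differentiating once gives $\langle aD,\xi\rangle=0$, so $aD\in T^\perp$. Differentiating twice gives $\langle aD,a''(0)\rangle+\langle\xi D,\xi\rangle=0$. □

The counting argument below follows the recursion of the Sauer–Shelah lemma.

**Lemma 2.** *Let $X$ be a family of partitions that are locally optimal for $a$. Suppose that the affine hulls of $\{P_\omega\}_{\omega\in X}$ and $\{aP_\omega\}_{\omega\in X}$ have dimensions at most $d$ and $p$, respectively. Then*
$$|X|\le\sum_{j=0}^p\binom dj.$$

*Proof.* We use induction on $d$. The matrix $aP_\omega$ determines $\omega$, because two of its columns agree exactly when their indices share a block. This settles the cases $d=0$ and $p=0$.

If $|X|\ge2$, choose indices $i,l$ that share a block in some members of $X$ but not in all. Let $X_0$ consist of those members, and let $X_1=X\setminus X_0$.

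Columns $i$ and $l$ of $P_\omega$ agree on $X_0$ and differ on $X_1$, and the same holds for $aP_\omega$. So both dimensions drop when we pass to $X_0$. The $(i,l)$ entry of $P_\omega$ vanishes on $X_1$ and not on $X_0$. So the first dimension drops when we pass to $X_1$. Therefore
$$|X|\le\sum_{j=0}^{p-1}\binom{d-1}j+\sum_{j=0}^{p}\binom{d-1}j=\sum_{j=0}^p\binom dj.\qquad\square$$

## 3 Bounds in Terms of the Number of Parameters

**Theorem 1** (A uniform phase rule). *For all $p,n,k\ge1$,*
$$N(p,n,k)\le M(p,n,k)\le(14p^3)^p.$$
*Moreover, $M(8k,4,k)\ge k!$. Hence $\sup_{n,k}M(p,n,k)=p^{\Theta(p)}$ as $p\to\infty$.*

*Proof.* Take $X,W,a,T$ as in Lemma 1, and fix a unit vector $w\in\mathbb R^n$. The subspace
$$H=\{u\in\mathbb R^m\mid wu^{\mathsf T}\in T\}$$
has codimension at most $p$. With respect to $H\oplus H^\perp$, write
$$P_\omega=\begin{pmatrix}A_\omega&B_\omega\\B_\omega^{\mathsf T}&C_\omega\end{pmatrix}\qquad(\omega\in X).$$

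If $D\in\mathcal D$ and $aD=0$, then Lemma 1(b) gives $u^{\mathsf T}Du=0$ for $u\in H$, so the upper left block of $D$ vanishes. By Lemma 1(a), the matrices $A_\omega$ therefore lie in an affine space of dimension at most $p$.

Since $P_\omega^2=P_\omega$, we have
$$B_\omega B_\omega^{\mathsf T}=A_\omega-A_\omega^2.$$
The right-hand side is a quadratic polynomial in at most $p$ affine coordinates. So these matrices span a space of dimension at most $\binom{p+2}2\le3p^2$. Choose a basis among them, and let $E$ be the sum of the ranges of its members. Each has rank at most $p$, so $\dim E\le3p^3$.

The range of every $B_\omega$ equals that of $B_\omega B_\omega^{\mathsf T}$, and hence lies in $E$. Adding the contributions of the three blocks gives
$$\dim\mathcal D\le p+3p^4+p^2\le5p^4.$$
Lemmas 1(a) and 2 now yield
$$|X|\le\sum_{j=0}^p\binom{5p^4}{j}\le(5ep^3)^p\le(14p^3)^p.$$

For the lower bound we use Lenz's configuration of two orthogonal circles. Take distinct unit vectors $u_1,\dots,u_k$ in a plane through the origin of $\mathbb R^4$, and distinct unit vectors $w_1,\dots,w_k$ in its orthogonal complement. For each permutation $\pi$, the partition into the pairs $\{u_j,w_{\pi(j)}\}$ has cost $k$. It is locally optimal: the quantity
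$$\big\|u_i-\tfrac12(u_j+w_{\pi(j)})\big\|^2=\tfrac32-\langle u_i,u_j\rangle$$
is smallest only for $j=i$, and the same argument applies to the points $w_i$. Let $W$ consist of this one data set. Its codimension is $8k$. □

We shall use the following case of [8, Theorems 1.2 and 1.3].

**(H)** *If $Y\subset\{0,1\}^q$ has $r$ elements, then the restrictions to $Y$ of the real polynomials of degree at most $2$ form a space whose dimension is at least the number of integers in $\{0,\dots,r-1\}$ with at most two ones in their binary expansion.*

**Theorem 2** (The exact phase rule for $n>p$). *Let $n>p\ge0$.*

(a) *$M(p,n,k)\le2^p$ for every $k$. If $k\ge2p$, then $N(p,n,k)=M(p,n,k)=2^p$.*

(b) *Write $p=\binom{s+1}2+j$ with $0\le j\le s$. Then*
$$N(p,n,2)=M(p,n,2)=2^s+2^j-1.$$

*Proof.* Take $X,W,a,T$ as in Lemma 1. A nonzero $D\in\mathcal D$ has a unit eigenvector $u$ with eigenvalue $\lambda\ne0$. The space $\{wu^{\mathsf T}\mid w\in\mathbb R^n\}$ has dimension $n>p$, so it contains a nonzero $\xi\in T$. Then $\langle\xi D,\xi\rangle=\lambda\|\xi\|^2\neq0$, and Lemma 1(b) gives $aD\neq0$. By Lemma 1(a),
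$$\dim\mathcal D\le p.\tag{3}$$

(a) The upper bound follows from (3) and Lemma 2.

For the lower bound we use separated copies of a small configuration, as in [12]. Take $p$ translates of a triple $\{-w,0,w\}$ with $\|w\|=1$, and $k-2p$ single points. Place these groups so far apart that no block of an optimal partition meets two of them.

The least cost of a triple divided into one, two or three blocks is $2$, $1/2$ or $0$, respectively. The triples receive $2p$ blocks in total, so an optimal partition gives two to each. In each triple the middle point may join either end. This gives $2^p$ optimal partitions. They remain optimal for all nearby data in which each middle point is equidistant from its two ends. These are $p$ independent equations.

(b) *Upper bound.* Encode a partition by the indicator $z\in\{0,1\}^{m-1}\setminus\{0\}$ of the block not containing $m$. If that block has $t$ elements, then
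$$(e_i-e_m)^{\mathsf T}P_\omega(e_l-e_m)=\Big(\frac1t+\frac1{m-t}\Big)z_iz_l\qquad(i,l<m).\tag{4}$$
By (3), the matrices $zz^{\mathsf T}$ arising from $X$ span a space of dimension at most $p+1$. Let $Y$ consist of these vectors $z$ and the zero vector. As $z_i=z_i^2$, the polynomials of degree at most $2$ restrict to a space of dimension at most $p+2$ on $Y$.

The set $\{0,\dots,2^s+2^j\}$ contains
$$1+\binom{s+1}2+(j+2)=p+3$$
integers with at most two binary ones. Hence (H) gives $|X|+1=|Y|\le2^s+2^j$.

*Lower bound.* Let $m=s+2$, so that $m-1\le n$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the vectors with coordinate sum zero, and put $G(a)=\Pi a^{\mathsf T}a\Pi$. Then
$$g_\omega(a)=\operatorname{tr}G(a)-\operatorname{tr}(G(a)P_\omega).$$
Set $u=e_{s+1}-e_m$ and $w=\sum_{l=j+1}^s(e_l-e_m)$. For small $\varepsilon>0$, the matrix
$$G_0=\Pi-\varepsilon(uw^{\mathsf T}+wu^{\mathsf T})$$
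is positive definite on the range of $\Pi$. So $G_0=G(\bar a)$ for some affinely independent data $\bar a$. At such data, $G$ is a submersion into the space of symmetric operators on that range.

Since $\operatorname{tr}(\Pi P_\omega)=1$, formula (4) shows that the optimal partitions for $\bar a$ are those with
$$z_{s+1}z_l=0\qquad(j<l\le s).$$
There are $2^s+2^j-1$ of them. On this family, only $\binom{s+1}2+j+1=p+1$ of the products $z_iz_l$ with $i\le l$ can be nonzero. By (4), the matrices $\Pi P_\omega\Pi$ span a space of dimension at most $p+1$. They all have trace $1$, so their differences span a space of dimension at most $p$.

Equality of the costs thus amounts to at most $p$ independent linear equations on $G(a)$. Near $\bar a$, these define a manifold of codimension at most $p$ on which the whole family is optimal. □

**Remark 1.** The construction in (a) works for every $n\ge1$. So the supremum of $N(p,n,k)$ over all $n$ and $k$ lies between $2^p$ and $(14p^3)^p$. We do not determine whether $N\le2^p$ also holds when $n\le p$. By Theorem 1, a proof would have to use more than local optimality and equality of the costs.

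## 4 Two Clusters in a Fixed Dimension

Fix $n\ge2$. All constants in this section depend only on $n$. Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, and identify $\mathbb R^n$ with $e_0^\perp$. Put
$$h(x)=\sqrt{1+\|x\|^2},\qquad\varphi_0(x)=\frac{e_0+x}{h(x)}\qquad(x\in\mathbb R^n).$$

We shall obtain many optimal partitions from many signed sums of maximal length. To make these lengths exactly equal, we replace $\varphi_0$ by a trigonometric polynomial with values on the unit sphere. Such a map is a finite sum of curves, and chords of these curves will be our vectors.

The construction depends on a large integer $K$. Call a function depending on $K$ *tame* if it extends holomorphically to a ball of radius $K^{-C}$ about $0$ and is bounded there by $K^C$, for some constant $C$. Write $[u]_K$ for the Taylor polynomial of $u$ of degree $K$ at $0$.

By Cauchy's estimates, derivatives of bounded order and Taylor polynomials of tame functions are tame. So are products of two tame functions, sums of $K^{O(1)}$ uniformly tame functions, and trigonometric polynomials whose degree and coefficients are bounded by $K^{O(1)}$. Below, expressions such as $O(\|x\|^K)$ indicate only the order of vanishing at $0$.

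The next lemma is a quantitative form of a standard fact on ridge functions [13].

**Lemma 3.** *Let $u$ be real analytic near $0\in\mathbb R^n$ and independent of $K$. Then*
$$[u]_K(x)=\sum_\theta u_\theta(\langle x,\theta\rangle),\qquad\theta\in\{1\}\times\{0,\dots,K\}^{n-1},$$
*where the $u_\theta$ are tame real polynomials vanishing at $0$ to at least the order of $u$.*

*Proof.* For $j\le K$, regard $(x_1+\theta_2x_2+\dots+\theta_nx_n)^j$ as a polynomial in $\theta_2,\dots,\theta_n$. Its nonzero coefficients are positive integer multiples of the monomials of degree $j$ in $x$, and all these monomials occur. Lagrange interpolation on $\{0,\dots,j\}^{n-1}$ expresses each monomial as a combination of the powers $\langle x,\theta\rangle^j$, with coefficients at most $(K+1)^{nj}$ in absolute value.

The absolute values of the coefficients of $u$ in degree $j$ have sum at most $C^{j+1}$. So the coefficient of $t^j$ in $u_\theta(t)$ is at most $C^{j+1}(K+1)^{nj}$ in absolute value. This implies tameness. □

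Call a trigonometric polynomial *rational* if its Fourier coefficients have entries in $\mathbb Q(i)$. The unitary completion and factorization in the next proof are standard tools of quantum signal processing; see [9].

**Proposition 2.** *There is a trigonometric polynomial $\varphi:\mathbb R^n\to\mathbb R^{n+1}$ of degree $K^{O(1)}$ such that*
$$\|\varphi(x)\|=1\ \text{ for all }x,\qquad\varphi(x)=\varphi_0(x)+O(\|x\|^{K+1}).$$
*It is a limit of rational trigonometric polynomials that take values on the unit sphere and obey a common degree bound $K^{O(1)}$.*

*Proof.* a) *Reduction to one variable.* Let $R_l(\psi)$ be the rotation through the angle $\psi$ in the plane of $e_0$ and $e_l$. By the inverse function theorem,
$$\varphi_0(x)=R_1(\psi_1(x))\cdots R_n(\psi_n(x))e_0$$
near $0$, with analytic functions $\psi_l$ vanishing at $0$. Apply Lemma 3 to these functions. Up to $O(\|x\|^{K+1})$, the product of rotations becomes a product of $K^{O(1)}$ factors $R_l(\psi(\langle x,\theta\rangle))$. Here $\psi$ is a tame real polynomial with $\psi(0)=0$.

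Put $J=K+1$. It suffices to replace each $R_l(\psi(t))$, with error $O(t^J)$, by an orthogonal-matrix-valued trigonometric polynomial of degree $K^{O(1)}$ that is a limit of rational ones of the same kind.

b) *A scalar approximation.* Choose an integer $\mu=K^{O(1)}$, $\mu\ge2$, such that
$$w\mapsto\exp\big(\tfrac i2\psi(-i\log(1+w))\big)$$
is holomorphic and bounded by $2$ for $|w|\le1/\mu$. Its $j$-th Taylor coefficient has modulus at most $2\mu^j$. Let $A_0(t)$ be its Taylor polynomial of degree $2J-1$, evaluated at $w=e^{it}-1$. Then $A_0=e^{i\psi/2}+O(t^{2J})$.

Let $t\in[-\pi,\pi]$. If $\mu|w|\le1/2$, estimating the remainder gives $|A_0|\le1+4(\mu|w|)^{2J}$. Otherwise, summing the terms gives $|A_0|\le4(2\mu|w|)^{2J}$. With $\rho=\sin^2(t/2)$ and $\kappa=64\mu^2$, both cases imply
$$|A_0|\le1+(\kappa\rho)^J.$$

Define
$$\tau=1-(1-\rho)^{4J\kappa^2},\qquad A=(1-\tau^J)A_0.$$
Then $A$ is a trigonometric polynomial of degree $K^{O(1)}$, and $A=e^{i\psi/2}+O(t^{2J})$.

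We check that $|A|\le1$. If $\kappa\rho\le1/2$, then $\tau\ge1-e^{-2\kappa\rho}\ge\kappa\rho$, and so $|A|\le1-(\kappa\rho)^{2J}$. If $\kappa\rho>1/2$, then $1-\tau^J\le J(1-\tau)\le Je^{-2J\kappa}$, and so
$$|A|\le2J\kappa^Je^{-2J\kappa}\le(2\kappa e^{-2\kappa})^J\le1.$$

c) *Unitary completion.* By the Fejér–Riesz theorem, $1-|A|^2=|B|^2$ for a trigonometric polynomial $B$ of degree $K^{O(1)}$. Necessarily $B=O(t^J)$. Thus
$$U=\begin{pmatrix}A&B\\-\bar B&\bar A\end{pmatrix}=\operatorname{diag}(e^{i\psi/2},e^{-i\psi/2})+O(t^J)$$
is unitary for every real $t$.

Conjugation by $U$ is an orthogonal map of the three-dimensional space of traceless Hermitian $2\times2$ matrices. Conjugation by the diagonal matrix is a rotation through $\psi$. Use the Pauli basis, with suitable signs, to identify this space with the span of $e_0$, $e_l$ and one more basis vector, so that this rotation becomes $R_l(\psi)$. Here we need $n\ge2$. Extending by the identity gives the required replacement.

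d) *Rational approximation.* Put $\zeta=e^{it}$, and let $r$ be the degree of $U$. Write $V=\zeta^rU=\sum_{j=0}^dV_j\zeta^j$, where $d\le2r$. If $d\ge1$, unitarity gives $V_d^*V_0=0$. Let $Q$ be the orthogonal projection onto the range of $V_d$. Then $(\zeta^{-1}Q+I-Q)V$ is a polynomial of degree at most $d-1$ that is unitary on the circle.

Repeating this step and using $U(0)=I$, we obtain
$$U=\zeta^{-r}\prod_j(\zeta Q_j+I-Q_j),$$
with at most $2r$ orthogonal projections $Q_j$. Approximate each $Q_j$ by orthogonal projections with entries in $\mathbb Q(i)$. The products remain unitary, and their conjugation matrices are rational trigonometric polynomials of degree at most $2r$. □

**Theorem 3** (Many longest signed sums). *There is a constant $C$ with the following property. For every large $K$, there are nonzero vectors $v_1,\dots,v_q\in\mathbb Q^{n+1}$, with $q\le2^KK^C$, such that*
$$\max_{\varepsilon\in\{-1,1\}^q}\Big\|\sum_{i=1}^q\varepsilon_iv_i\Big\|$$
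*is attained by at least $2^{nK}K^{-C}$ sign vectors.*

*Proof.* Take $\varphi$ from Proposition 2. Choose an integer $\Delta=K^{O(1)}$, $\Delta\ge K+1$, such that the frequencies of $\varphi$ and of its rational approximants lie in $[-\Delta,\Delta]^n$. Let $\Theta$ be the set of primitive integer vectors in this cube whose first nonzero coordinate is positive. It contains $e_1,\dots,e_n$.

The set $\Theta\cup(-\Theta)$ is invariant under permutations and sign changes of the coordinates. Hence
$$c\sum_{\theta\in\Theta}\theta\theta^{\mathsf T}=I$$
for some $c\in(0,1]$ with $1/c\le K^{O(1)}$.

**Claim 1.** *There are tame analytic curves $\gamma_\theta:\mathbb R\to\mathbb R^{n+1}$, $\theta\in\Theta$, such that*
$$e_0+\sum_\theta\gamma_\theta(\langle x,\theta\rangle)=\varphi(x),\tag{5}$$
$$\gamma_\theta(0)=0,\qquad\gamma_\theta'(0)=c\theta,\qquad\gamma_\theta''(0)=-ce_0,\tag{6}$$
$$\big\langle\varphi(x),\gamma_\theta'(\langle x,\theta\rangle)\big\rangle=O(\|x\|^K).\tag{7}$$

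Apply Lemma 3, with $K+1$ in place of $K$, to $h(x)-1-\|x\|^2/2$. Adding $ct^2/2$ for every $\theta\in\Theta$, we get tame polynomials $u_\theta(t)=ct^2/2+O(t^4)$ with
$$1+\sum_\theta u_\theta(\langle x,\theta\rangle)=h(x)+O(\|x\|^{K+2}).$$
Put $\beta_\theta(t)=(u_\theta(t)-tu_\theta'(t))e_0+u_\theta'(t)\theta$. Since $\varphi_0=(h-\langle x,\nabla h\rangle)e_0+\nabla h$, we have
$$e_0+\sum_\theta\beta_\theta(\langle x,\theta\rangle)=\varphi_0(x)+O(\|x\|^{K+1}).$$

Group the Fourier terms of $\varphi$ according to the direction of their frequency. This gives
$$\varphi(x)=e_0+\sum_\theta\varphi_\theta(\langle x,\theta\rangle),$$
with tame real trigonometric polynomials $\varphi_\theta$ vanishing at $0$. Define
$$\gamma_\theta=[\beta_\theta]_K+\varphi_\theta-[\varphi_\theta]_K.$$
The left-hand side of (5) is then $[\varphi_0]_K+\varphi-[\varphi]_K=\varphi$. Moreover,
$$\gamma_\theta=\beta_\theta+O(t^{K+1}),\qquad\beta_\theta'(t)=u_\theta''(t)(\theta-te_0).$$
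These formulas give (6). They also give (7), because $\theta-\langle x,\theta\rangle e_0$ is orthogonal to $\varphi_0(x)$. Claim 1 is proved.

For $s\in\mathbb R^\Theta$ and $x\in\mathbb R^n$, put
$$F(s)=\frac12\Big\|e_0+\sum_\theta\gamma_\theta(s_\theta)\Big\|^2,\qquad\Lambda x=(\langle x,\theta\rangle)_{\theta\in\Theta}.$$
By (5), $F(\Lambda x)=1/2$. By (6),
$$\nabla^2F(0)[\sigma,\sigma]=c^2\|\Lambda^{\mathsf T}\sigma\|^2-c\|\sigma\|^2.\tag{8}$$

Let $\delta=K^{-C_1}$, and let $\eta$ be the total length of the arcs $\gamma_\theta|_{[-\delta,\delta]}$. If the constant $C_1$ is large enough, the following statements hold.

(i) $\nabla^2F(s)[\sigma,\sigma]\le-\frac c2\|\sigma\|^2$ whenever $\|s\|\le\delta$ and $\Lambda^{\mathsf T}\sigma=0$.

(ii) $\|\nabla F(\Lambda x)\|\le4^{-K}$ whenever $\|\Lambda x\|\le\delta$.

(iii) $\eta<1$. Moreover, $\langle\theta,\gamma_\theta'(t)\rangle>0$ and $\langle z,\gamma_\theta''(t)\rangle<0$ whenever $|t|\le\delta$ and $\|z-e_0\|\le\eta$.

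Indeed, $|\Theta|$, $1/c$ and the first three derivatives of the curves near $0$ are bounded by a fixed power of $K$. So (i) follows from (8), and (iii) from (6). The coordinates of $\nabla F(\Lambda x)$ are the tame functions in (7). By the Schwarz lemma, they are bounded near $0$ by $K^{C_2}(K^{C_2}\|x\|)^K$, where $C_2$ does not depend on $C_1$. Since $\|x\|\le\|\Lambda x\|$, this gives (ii).

Put $L=2^K$. Since $\mathbb Q(i)$ meets the unit circle in a dense set, we can choose $\alpha$ with
$$\frac{\delta}{2L|\Theta|}\le\alpha\le\frac{\delta}{L|\Theta|},\qquad e^{i\alpha}\in\mathbb Q(i).$$

**Claim 2.** *For large $K$, if $\ell\in\{-L,\dots,L\}^\Theta$ and $\ell\notin\Lambda\mathbb Z^n$, then $F(\alpha\ell)<1/2$.*

Write $\alpha\ell=\Lambda x+\sigma$ with $\Lambda^{\mathsf T}\sigma=0$. Then $\|\Lambda x\|\le\|\alpha\ell\|\le\delta$. For some $\theta$, the integer $\ell_\theta-\sum_{l=1}^n\theta_l\ell_{e_l}$ is nonzero. This linear form vanishes on the range of $\Lambda$, so
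$$\|\sigma\|\ge\frac{\alpha}{1+n\Delta}\ge2^{-K}K^{-O(1)}.$$
Taylor's formula with (i) and (ii) now gives, for large $K$,
$$F(\alpha\ell)\le\frac12+4^{-K}\|\sigma\|-\frac c4\|\sigma\|^2<\frac12.$$
Claim 2 is proved.

Consider the $q=2L|\Theta|+1$ vectors
$$\begin{aligned}v_*&=e_0+\tfrac12\sum_\theta\big(\gamma_\theta(L\alpha)+\gamma_\theta(-L\alpha)\big),\\v_{\theta,j}&=\tfrac12\big(\gamma_\theta(j\alpha)-\gamma_\theta((j-1)\alpha)\big)\qquad(\theta\in\Theta,\ -L<j\le L).\end{aligned}\tag{9}$$
They are nonzero by (iii). For $\ell\in\{-L,\dots,L\}^\Theta$, let $\varepsilon(\ell)$ give the sign $+1$ to $v_*$ and to the $v_{\theta,j}$ with $j\le\ell_\theta$, and the sign $-1$ to the others. The corresponding sum telescopes to
$$e_0+\sum_\theta\gamma_\theta(\alpha\ell_\theta).$$

**Claim 3.** *The longest signed sums of (9) have length $1$. Their sign vectors are exactly $\pm\varepsilon(\Lambda x)$, where $x\in\mathbb Z^n$ and $\Lambda x\in[-L,L]^\Theta$.*

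If $z=\sum\varepsilon_iv_i$ is a longest signed sum of any nonzero vectors, changing one sign shows that
$$\varepsilon_i\langle z,v_i\rangle\ge\|v_i\|^2>0.\tag{10}$$
For the vectors (9), we may assume that $v_*$ has the sign $+1$. Comparison with $\varepsilon(0)$, whose sum is $e_0$, gives $\|z-e_0\|\le\eta$. By (iii), the function $t\mapsto\langle z,\gamma_\theta(t)\rangle$ is strictly concave on $[-\delta,\delta]$. So $\langle z,v_{\theta,j}\rangle$ decreases with $j$. By (10), the sign vector is some $\varepsilon(\ell)$. Claim 3 now follows from (5) and Claim 2.

Every integer vector $x$ with $\|x\|_\infty\le L/(n\Delta)$ is allowed in Claim 3. So there are at least $(L/(n\Delta))^n$ maximizing sign vectors.

It remains to make the vectors rational. Take a rational approximant $\tilde\varphi$ from Proposition 2, and decompose it as before:
$$\tilde\varphi(x)=\tilde\varphi(0)+\sum_\theta\tilde\varphi_\theta(\langle x,\theta\rangle).$$
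In (9), replace $e_0$ by $\tilde\varphi(0)$ and $\gamma_\theta$ by $\gamma_\theta+\tilde\varphi_\theta-\varphi_\theta$. The resulting vectors $\tilde v_i$ are as close to the original ones as we wish. For every $x$ in Claim 3 they satisfy
$$\sum_i\varepsilon_i(\Lambda x)\,\tilde v_i=\tilde\varphi(\alpha x).\tag{11}$$

The right-hand sides are rational unit vectors, by the choice of $\alpha$. So (11) is a solvable linear system over $\mathbb Q$, and its rational solutions are dense among its real ones. Take a rational solution close enough to (9). Its vectors are nonzero, the sums (11) have length exactly $1$, and all sign vectors not listed in Claim 3 still give length less than $1$. □

**Remark 2.** By (10), different maximizing sign vectors belong to different cells of the arrangement of the $q$ hyperplanes $v_i^\perp$. So there are never more than $O(q^n)$ of them, and Theorem 3 is sharp up to logarithmic factors. For instance, a zonotope in $\mathbb R^3$ with $q$ generators can have $q^2/(\log q)^{O(1)}$ diameters.

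**Theorem 4** (The phase rule for two clusters in a fixed dimension). *For each $n\ge2$ there is a constant $C$ such that, for all large $p$,*
$$\frac{p^n}{(\log p)^C}\le N(p,n,2)\le M(p,n,2)\le Cp^n.$$

*Proof.* a) *Upper bound.* Let $X$ coexist on a manifold $W$ of codimension at most $p$, and fix $a\in W$. By Lemma 1(a), we can choose at most $p$ columns such that restriction to them is injective on the affine hull of $\{aP_\omega\}_{\omega\in X}$.

Order the two blocks of each $\omega\in X$ arbitrarily. Group the members of $X$ into classes according to how they divide the chosen data points. The blocks are strictly separated by a hyperplane, so there are at most $2\sum_{j=0}^n\binom{p-1}j=O(p^n)$ classes [5].

Within one class, the chosen columns of $aP_\omega$ are a fixed linear function of the two barycenters. So the matrices $aP_\omega$ of that class have an affine hull of dimension at most $2n$. Choose at most $2n+1$ members spanning this hull. Their common refinement has at most $2^{2n+1}$ parts, and the columns of every $aP_\omega$ in the class are constant on each part. Since the two barycenters are distinct, every block of $\omega$ is a union of parts. Thus a class has at most $2^{2^{2n+1}}$ members.

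b) *Lower bound.* Take the vectors of Theorem 3, and let $r$ be the number of maximizing sign vectors. After changing the signs of some $v_i$, we may assume that $z=\sum v_i$ is a longest sum. Put
$$R=\|z\|,\qquad w_i=\langle z,v_i\rangle/R^2.$$
By (10), the $w_i$ are positive rational numbers with sum $1$. Write $v_i=w_i(z+Rb_i)$ with $b_i\in z^\perp$, and identify $z^\perp$ isometrically with $\mathbb R^n$. Then $\sum w_ib_i=0$.

Choose $m$ so that every $mw_i$ is an integer at least $2$. Let $\bar a$ consist of $q$ groups, the $i$-th group being $mw_i$ copies of $b_i$. Consider a partition $\omega$ one of whose blocks contains a fraction $\lambda_i$ of the $i$-th group. Put $t=\sum\lambda_iw_i\in(0,1)$ and $y=\sum\lambda_iw_ib_i$. Then
$$g_\omega(\bar a)=\|\bar a\|^2-\frac{m\|y\|^2}{t(1-t)}$$
and
$$\Big\|\sum_i(2\lambda_i-1)v_i\Big\|^2=R^2\big(1-4t(1-t)+4\|y\|^2\big).\tag{12}$$

The left-hand side of (12) is strictly convex in each $\lambda_i$ separately. So it is at most $R^2$, with equality exactly when $(2\lambda_i-1)_i$ is a maximizing sign vector. Hence $g_\omega(\bar a)\ge\|\bar a\|^2-m$, with equality for exactly $r/2-1$ partitions. None of these divides a group.

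Now consider the affine space of data in which the $i$-th group has barycenter $b_i$ for every $i$. Its codimension is $nq$. If $\omega$ divides no group, then $\langle aP_\omega,a\rangle$ is constant on this space. So the $r/2-1$ partitions keep equal costs there. Near $\bar a$, all other partitions remain more expensive.

Each group has at least two members, so the data with pairwise distinct points are open and dense in this affine space. Those close to $\bar a$ form a manifold $W$ as in Definition 1. Therefore
$$N(nq,n,2)\ge r/2-1.$$

Given a large $p$, let $K$ be the largest integer with $n2^KK^C\le p$, where $C$ is the constant of Theorem 3. Then $nq\le p$, $K=O(\log p)$ and $2^K\ge p/(\log p)^{O(1)}$. Since $r\ge2^{nK}K^{-C}$, the lower bound follows. □

**Remark 3.** The number $m$ in part b) is a common denominator of the weights, and we give no bound for it. Theorem 4 counts solutions in terms of the number of parameters, and makes no claim in terms of the number of data points.

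## References

1. Bai, T., Fomin, F., Xu, X.: Exact Euclidean $k$-means: faster in the plane, hard beyond it. arXiv:2612.26377 (2026)
2. Bernard, P., Contreras, G.: A generic property of families of Lagrangian systems. Ann. of Math. 167, 1099–1108 (2008)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
4. Bolte, J., Daniilidis, A., Lewis, A.S.: Generic optimality conditions for semialgebraic convex programs. Math. Oper. Res. 36, 55–70 (2011)
5. Cover, T.M.: Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput. 14, 326–334 (1965)
6. Cuong, T.H., Yao, J.-C., Yen, N.D.: Qualitative properties of the minimum sum-of-squares clustering problem. arXiv:1810.02057 (2018)
7. Drusvyatskiy, D., Lewis, A.S.: Semi-algebraic functions have small subdifferentials. arXiv:1004.0368 (2010)
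8. Golovnev, A., Guo, Z., Hatami, P., Nagargoje, S., Yan, C.: Hilbert functions and low-degree randomness extractors. arXiv:2405.10277 (2024)
9. Haah, J.: Product decomposition of periodic functions in quantum signal processing. Quantum 3, 190 (2019)
10. Inaba, M., Katoh, N., Imai, H.: Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In: Proc. 10th ACM Symposium on Computational Geometry, 332–339 (1994)
11. Manecke, S., Sanyal, R.: Inscribable fans II: inscribed zonotopes, simplicial arrangements, and reflection groups. arXiv:2203.11062 (2022)
12. Nielsen, F., Nock, R.: Further heuristics for $k$-means: the merge-and-split heuristic and the $(k,l)$-means. arXiv:1406.6314 (2014)
13. Pinkus, A.: Ridge Functions. Cambridge University Press (2015)
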